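# A First-Order Proof of the Estimation Rates for Contaminated Mixtures of Multinomial Logistic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated mixture of experts gates between a frozen classifier and a trainable adapter. The main theorem of Yan, Le, Pham, Nguyen and Ho bounds the parameter error by the Hellinger distance, uniformly as the adapter merges with the frozen expert. We replace their second-order expansions by one rescaling and one compactness argument. The proof uses only first derivatives and gives a stronger, two-sided bound. The printed theorem also needs a correction: depending on how its hypothesis is read, it is vacuous or false. We supply the missing identifiability hypothesis and show that it is necessary on the interior of the parameter space. We then verify it for the tanh, sigmoid and GELU experts that the theorem was meant to cover.

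## 1 Introduction

A contaminated mixture of experts is a model of fine-tuning. A gate sends each input either to a known pre-trained expert or to an adapter whose parameters must be learned. When the two experts coincide, the gate has no effect on the data, so estimation rates must depend on how far apart they are.

Yan et al. [1] study this dependence for classification. Their central result, Theorem 1, treats experts of the same functional form. Its proof expands four terms to second order, compares the coefficients with a loss, and uses two independence lemmas for derivatives of the softmax. A bracketing-entropy argument then yields rates for the maximum likelihood estimator (MLE).

**Contributions.**

*1. Homogeneous-expert regime.* We divide the adapter's displacement by its length. The rescaled model has a nondegenerate limit as the experts merge, and compactness then gives the inverse bound. Theorem 1 below implies every conclusion of [1, Theorem 1], on the whole parameter space, with better rates (Table 1). Its complete proof consists of Lemma 1 and Appendices A.1 and B.1, and relies on no cited result.

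*2. Heterogeneous-expert regime.* The same argument without rescaling gives the conclusions of [1, Theorem 3].

*3. The hypotheses.* We do not prove the printed statements unchanged, because Section 4 shows that they fail without an identifiability hypothesis. Near a merging point we need no such addition. For the experts named in [1], Proposition 1 proves the added hypothesis.

**Table 1.** Rates in expectation, up to a factor $\sqrt{\log n}$. Here $\rho$ is the distance between the true adapter parameter and the frozen one.

| Regime | $e^{\tau}$ | $\beta$ | $\eta$ |
|---|---|---|---|
| Homogeneous, as stated in [1] | $n^{-1/2}\rho^{-2}$ | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}\rho^{-1}$ |
| Homogeneous, Theorems 1 and 2 | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}$ |
| Heterogeneous, Theorem 3 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius. For an $\mathbb R^K$-valued function $A$, put $\|A\|_1=\mathbb E_X\sum_s|A_s(X)|$. Identities between functions of $x$ hold almost surely. The Hellinger distance is given by $d_H^2(p,q)=\frac12\sum_s(\sqrt{p_s}-\sqrt{q_s})^2$. Constants in $\lesssim$ and $\asymp$ depend on the model, but not on $n\ge2$ or on the parameters being compared.

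## 2 Preliminaries

### 2.1 Problem Setup

Let $X$ take values in a bounded set $\mathcal X\subset\mathbb R^d$, and let $Y\in\{1,\dots,K\}$ with $K\ge2$. A parameter is $G=(\theta,\eta)$, where $\theta=(\beta,\tau)\in\mathbb R^{d+1}$ and $\eta=(\eta_1,\dots,\eta_K)\in\mathbb R^{q\times K}$. With $\sigma(z)=1/(1+e^{-z})$, put
$$\pi_\theta(x)=\sigma(\beta^\top x+\tau),\qquad f_\eta(x)=\operatorname{Softmax}\big((h(x,\eta_i))_i\big),\qquad f_0(x)=\operatorname{Softmax}\big((h_0(x,\eta_{0i}))_i\big).$$
The expert $f_0$ is known, and the vector of conditional class probabilities is
$$p_G=f_0+\pi_\theta\,(f_\eta-f_0).$$
The regime is *homogeneous* if $h_0=h$. In that case we write $\Delta\eta=\eta-\eta_0$ and call $G$ a *merging point* if $\eta=\eta_0$. In the heterogeneous regime no point is called merging.

**Assumptions.** The parameter space $\Xi$ is compact, and $h(x,\cdot)$ is continuously differentiable. The functions $h_0$, $h$ and $\nabla_\eta h$ are bounded for $x\in\mathcal X$ and bounded parameters. Such bounds are implicit in the Lipschitz estimates of [1, Appendix B.1]. They keep the entries of $p_G$ away from zero, so that
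$$\mathbb E_X\,d_H(p_G,p_{G_*})\asymp\|p_G-p_{G_*}\|_1. \tag{1}$$

The derivative of $f_\eta$ in a direction $v\in\mathbb R^{q\times K}$ is $J_\eta v$, where
$$(J_\eta v)_s=f_{\eta,s}\Big(k_s-\sum_jf_{\eta,j}k_j\Big),\qquad k_j=v_j^\top\nabla_\eta h(x,\eta_j). \tag{2}$$
At a given $x$, this is linear in $k$ and vanishes exactly when $k_1=\dots=k_K$. We write $J_0=J_{\eta_0}$.

**Maximum likelihood estimation.** The data are $n$ independent pairs $(X_i,Y_i)$ generated under $G_*=(\theta^*,\eta^*)\in\Xi$, which may vary with $n$. The MLE $\widehat G_n$ is a measurable maximizer of $\prod_ip_G(Y_i|X_i)$ over $\Xi$.

**Related work.** The closest work is [1], which adapts the regression analysis of [2]. We know of no other proof of its theorem. Rates of the form stated there go back to Gadat et al. [3] and Do et al. [4], where the mixing weight is constant. Deb et al. [8] showed that a nonconstant logistic weight can restore identifiability in a two-component mixture. The rate pattern we obtain is familiar from the theory of weak identification of Andrews and Cheng [7]. Zhang and Zhang [9] give counterexamples to inverse bounds for other softmax mixtures.

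Our tools are standard. Rescaling of merging components appears in [5, 6]. So does, in [6, Lemma G.9], the classical fact that an injective map with injective derivative has a Lipschitz inverse on a compact set. The density bound uses the affinity argument of Barron and Cover [10], and the lower bounds use Le Cam's two-point method [11].

**Main challenge.** Near a merging point, $p_G-f_0\approx\pi_\theta J_0\Delta\eta$. A constant gate can be traded against the length of $\Delta\eta$, which is why [3, 4] need second-order terms. The hypothesis of [1] already excludes this trade at first order. What remains is to make the first-order bound uniform as $\Delta\eta\to0$.

### 2.2 Fundamental Statistical Properties

In the homogeneous regime, call $F_0(\theta,w)=\pi_\theta J_0w$ the *tangent model*.

**Definition 1 (Identifiability).** The model is *identifiable on $\Xi$* if the following hold.

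- **(I1)** If $G,G_*\in\Xi$, $G_*$ is not merging, and $p_G=p_{G_*}$, then $G=G_*$.
- **(I2)** The derivative of $G\mapsto p_G$ is injective at each non-merging point of $\Xi$.
- **(I3)** If $(\theta,\eta_0)$ and $(\theta^*,\eta_0)$ are merging points of $\Xi$, $w^*\neq0$, and $F_0(\theta,w)=F_0(\theta^*,w^*)$, then $(\theta,w)=(\theta^*,w^*)$.

The proof in [1] draws (I1) and (I2) from its Propositions 1 and 3, but Example 1 below refutes the first of these. Condition (I3) handles merging sequences whose gate slopes have different limits, which a Taylor expansion in $\beta$ does not cover.

The local condition that we use at a merging point $(\theta,\eta_0)$ is:

- **(S)** The derivative $F_0'(\theta,w)$ is injective for every $w\ne0$.

Lemma 1 will derive (S) from the hypothesis of [1]. All four conditions hold for the experts used there. Call $\eta$ *separated* if $\eta_i\ne\pm\eta_j$ for $i\ne j$, and call $\phi(\eta_i^\top x)$ the expert with activation $\phi$.

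**Proposition 1 (Identifiability).** *Suppose that $X$ has a density, $\beta\neq0$ on $\Xi$, and $\eta_0$ is separated. Then (I1)–(I3) hold, and (S) holds at every merging point of $\Xi$, in each of these cases:*

*(a) $h_0=h$ has activation tanh, sigmoid or GELU, and $\eta$ is separated on $\Xi$;*

*(b) $h_0$ is linear, $h$ has activation tanh, and $\eta$ is separated on $\Xi$;*

*(c) $h_0$ has activation tanh, and $h$ is linear, with $\eta_K=0$ held fixed.*

*For $K=2$ and a tanh or sigmoid adapter, $(\eta_1,\eta_2)$ and $(-\eta_2,-\eta_1)$ give the same $f_\eta$. In that case we assume that no such pair occurs among the adapter parameters of $\Xi$, together with $\eta_0$ in (a).*

The proof is in Appendix B.2. The next result needs no identifiability and is proved in Appendix B.1.

**Proposition 2 (Density estimation rate).**
$$\sup_{G_*\in\Xi}\mathbb E\big[\mathbb E_X\,d_H^2(p_{\widehat G_n},p_{G_*})\big]\lesssim\frac{\log n}{n}.$$

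## 3 Convergence Analysis of Parameter Estimation

### 3.1 Homogeneous-expert regime

Write $\partial_uh_i$ for the derivative of $h(x,\eta_i)$ in the $u$-th coordinate of $\eta_i$.

**Definition 2 (Strong identifiability, after [1]).** The expert $h$ is *strongly identifiable at $(\beta,\eta)$* if it is twice differentiable in its parameter and each of the families
$$\{\partial_uh_i\,\partial_vh_j,\ e^{\beta^\top x}\partial_uh_i\,\partial_vh_j\},\qquad\{\partial_uh_i,\ x^{(r)}\partial_uh_i,\ e^{\beta^\top x}\partial_uh_i,\ \partial^2_{uv}h_i,\ e^{\beta^\top x}\partial^2_{uv}h_i\}$$
is linearly independent, symmetric index pairs being counted once.

In [1] this is required at every $(\beta,\eta)$. We need it only at merging points of $\Xi$, and only for the first three types of function in the second family.

**Lemma 1.** *If $h$ is strongly identifiable at $(\beta,\eta)$, then*
$$J_\eta v+e^{\beta^\top x}J_\eta v'+(b^\top x)J_\eta w=0$$
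*forces $v=v'=0$, and $b=0$ or $w=0$. In particular, strong identifiability at a merging point implies (S) there.*

*Proof.* By (2), the function $(v_i+e^{\beta^\top x}v_i'+(b^\top x)w_i)^\top\nabla_\eta h(x,\eta_i)$ does not depend on $i$. Subtracting two of these functions and using linear independence gives the first claim. For the second, note that
$$F_0'(\theta,w)\big((b,c),v\big)=\pi_\theta(1-\pi_\theta)\big[(1+e^{\tau}e^{\beta^\top x})J_0v+(b^\top x+c)J_0w\big].$$
If this vanishes and $w\ne0$, the first claim gives $e^\tau v=0$, $v+cw=0$ and $b=0$. Hence $(b,c,v)=0$. ∎

With $m=\min\{e^\tau,e^{\tau^*}\}$, the loss of [1] is
$$\begin{aligned}D_1(G,G_*)={}&(e^\tau-m)\|\Delta\eta\|^2+(e^{\tau^*}-m)\|\Delta\eta^*\|^2\\&+\sum_{i=1}^K\big(e^\tau\|\Delta\eta_i\|+e^{\tau^*}\|\Delta\eta_i^*\|\big)\big(\|\beta-\beta^*\|+\|\eta_i-\eta_i^*\|\big).\end{aligned}$$
We use instead
$$D(G,G_*)=\|\eta-\eta^*\|+\max\{\|\Delta\eta\|,\|\Delta\eta^*\|\}\,\|\theta-\theta^*\|.$$
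Since $\Xi$ is bounded, each term of $D_1$ is at most a constant times $D$.

**Theorem 1.** *In the homogeneous regime, suppose that at every merging point of $\Xi$ the expert is strongly identifiable, or merely that (S) holds.*

*(a) Each merging point of $\Xi$ has a neighbourhood in which all pairs $G,G_*$ satisfy*
$$\mathbb E_X\,d_H(p_G,p_{G_*})\asymp D(G,G_*)\gtrsim D_1(G,G_*). \tag{3}$$

*(b) If the model is identifiable on $\Xi$, then (3) holds for all $G,G_*\in\Xi$, and*
$$\sup_{G_*\in\Xi}\mathbb E\Big[\|\widehat\eta_n-\eta^*\|+\|\Delta\eta^*\|\,\|\widehat\theta_n-\theta^*\|\Big]\lesssim\sqrt{\frac{\log n}{n}}. \tag{4}$$

The proof is in Appendix A.1. Theorem 1 of [1] asserts the lower bound by $D_1$, and the rate $\sqrt{\log n/n}$ for the two errors
$$\|\Delta\eta^*\|^2\,|e^{\widehat\tau_n}-e^{\tau^*}|\qquad\text{and}\qquad e^{\tau^*}\sum_i\|\Delta\eta_i^*\|\big(\|\widehat\beta_n-\beta^*\|+\|\widehat\eta_{n,i}-\eta_i^*\|\big).$$
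Both errors are at most a constant times the error in (4). Those assertions are made only on the subset
$$\Xi(l_n)=\Big\{G\in\Xi:\ e^\tau\min_{i,u,r}\{\eta_{i,u}^2,\beta_r^2\}\ge l_n/\sqrt n\Big\},\qquad l_n/\log n\to\infty,$$
so all of them follow from part (b).

**Examples.** By Proposition 1(a), the theorem applies to tanh, sigmoid and GELU experts. The restrictions $\beta\ne0$ and $\eta_i\neq\pm\eta_j$ are already forced by Definition 2, since violating either makes two listed functions equal. For $d\ge2$ these experts also satisfy $x^{(r)}\partial_uh_i=x^{(u)}\partial_rh_i$, which is why Proposition 1 verifies (S) directly.

The dependence on $\|\Delta\eta^*\|$ in (4) is optimal.

**Theorem 2.** *Suppose that $\Xi$ contains the ball of radius $\delta$ about $G_*$, and fix a coordinate $\zeta$ of the parameter. Put $\varepsilon_n=n^{-1/2}$ for an adapter coordinate, and $\varepsilon_n=\min\{1,n^{-1/2}/\|\Delta\eta^*\|\}$ for a gate coordinate. Let $G'$ be $G_*$ with $\zeta$ increased by $\kappa\varepsilon_n$. For some $\kappa\in(0,\delta)$ depending only on $\delta$ and the model, every estimator $\bar\zeta_n$ satisfies*
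$$\max_{G\in\{G_*,G'\}}\mathbb E_G\,|\bar\zeta_n-\zeta(G)|\ge\kappa\varepsilon_n/4.$$

The proof is in Appendix A.2.

### 3.2 Heterogeneous-expert regime

**Theorem 3.** *In the heterogeneous regime, suppose that (I1) and (I2) hold. Then $\mathbb E_X\,d_H(p_G,p_{G_*})\asymp\|G-G_*\|$ on $\Xi$, and*
$$\sup_{G_*\in\Xi}\mathbb E\|\widehat G_n-G_*\|\lesssim\sqrt{\log n/n}.$$
*The lower bound of Theorem 2 holds with $\varepsilon_n=n^{-1/2}$ for every coordinate.*

The proof is in Appendix A.3. The loss in [1, Theorem 3] is at most a constant times $\|G-G_*\|$, so the conclusions of that theorem follow. Parts (b) and (c) of Proposition 1 cover the two heterogeneous pairs of experts simulated in [1].

## 4 Necessity of the Hypotheses

The definition of strong identifiability in [1] includes $\beta=0$, where $\partial_uh_i$ and $e^{\beta^\top x}\partial_uh_i$ coincide. Read as a condition on indexed families, it is satisfied by no expert. One can instead impose it only on $\Xi$, or delete repeated functions. The printed theorem is false under both of these readings.

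**Example 1.** Take $K=2$, $d=q=1$, $X$ uniform on $[0,1]$, and $h(x,\lambda)=a(\lambda)e^{\lambda x^2}$ with $a(\lambda)=(\lambda-1)(\lambda-2)$. The functions $\partial h$, $x\,\partial h$ and $\partial^2h$ equal $e^{\lambda x^2}$ times
$$a'+ax^2,\qquad a'x+ax^3,\qquad a''+2a'x^2+ax^4.$$
Since $a$ has simple roots, these polynomials have degrees $(2,3,4)$ or $(0,1,2)$. Exponentials $e^{\lambda x^2+\mu x}$ with distinct $(\lambda,\mu)$ are linearly independent over the polynomials, by analyticity and growth at infinity. Hence $h$ is strongly identifiable whenever $\beta\ne0$ and $\eta_1\ne\eta_2$. It is so at every parameter once repeated functions are deleted.

Now take $\theta=\theta^*=(1,0)$, $\eta=(1,3)$ and $\eta^*=(2,3)$. Both points meet the constraint defining $\Xi(l_n)$ when $l_n\le\sqrt n$. Since $h(\cdot,1)=h(\cdot,2)=0$, we have $p_G=p_{G_*}$ for any frozen expert, while the losses are positive. This contradicts Proposition 1 and Theorems 1 and 3 of [1].

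The conclusion of [1, Theorem 1] in fact forces the hypotheses that we have added.

**Proposition 3.** *In the homogeneous regime, suppose that $\|p_G-p_{G_*}\|_1\ge c_0D_1(G,G_*)$ for some $c_0>0$ and all $G,G_*$ in an open set $\Omega$.*

*(a) Whatever the expert, $\Omega$ contains no merging point with $\beta=0$.*

*(b) If $h$ is strongly identifiable at every point of $\Omega$, then (I1)–(I3) hold on $\Omega$.*

The proof is in Appendix B.3. If $l_n=o(\sqrt n)$, every point of $\Xi$ with nonzero coordinates eventually lies in $\Xi(l_n)$. The constant in [1, Theorem 1] does not depend on $n$, so by continuity its inequality would hold on the whole interior of $\Xi$. Proposition 3 therefore applies to that interior.

## 5 Conclusion

Strong identifiability makes the merging problem a first-order one. After rescaling, both regimes follow from the same compactness argument. Expert heterogeneity improves the rate for the gate, while the adapter is estimated at the near-parametric rate in either regime. By Proposition 3(a), a different loss is needed when the gate slope and the adapter displacement vanish together. We do not determine that loss here.

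## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

**Step 1: rescaling.** If $D(G,G_*)=0$, then $p_G=p_{G_*}$. Otherwise, by symmetry, assume that $t:=\|\Delta\eta^*\|\ge\|\Delta\eta\|$, so that $t>0$. Put
$$w=\Delta\eta/t,\qquad w^*=\Delta\eta^*/t,\qquad u=(\theta,w),\qquad u^*=(\theta^*,w^*).$$
Then $\|w\|\le\|w^*\|=1$. In the norm $|(a,v)|=\|a\|+\|v\|$, we have $D(G,G_*)=t\,|u-u^*|$.

For $t\ge0$ define
$$F_t(\theta,w)=\pi_\theta\int_0^1J_{\eta_0+stw}\,w\,ds.$$
For $t>0$ this equals $(p_{(\theta,\eta_0+tw)}-f_0)/t$, and for $t=0$ it is the tangent model. In both cases its derivative in $(\theta,w)$ is
$$F_t'(\theta,w)(a,v)=(a^\top\nabla_\theta\pi_\theta)\int_0^1J_{\eta_0+stw}\,w\,ds+\pi_\theta J_{\eta_0+tw}\,v.$$
This is continuous in $(t,\theta,w)$, including at $t=0$. It is bounded on bounded sets, uniformly in $x$. With $e=(u-u^*)/|u-u^*|$, we obtain the exact identity
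$$\frac{p_G-p_{G_*}}{D(G,G_*)}=\frac{F_t(u)-F_t(u^*)}{|u-u^*|}=\int_0^1F_t'\big(u^*+s(u-u^*)\big)\,e\,ds. \tag{5}$$
Hence $\|p_G(x)-p_{G_*}(x)\|\lesssim D(G,G_*)$ uniformly in $x$. By (1), this gives the upper bound in (3).

**Step 2: compactness.** Suppose that the lower bound fails. By (1), the $\|\cdot\|_1$ norm of (5) then tends to zero along a sequence of pairs. Pass to a subsequence along which $t,u,u^*,e$ converge, and use the same letters for the limits. By dominated convergence,
$$\int_0^1F_t'\big(u^*+s(u-u^*)\big)\,e\,ds=0,\qquad|e|=\|w^*\|=1. \tag{6}$$
If $u\ne u^*$, this says that $F_t(u)=F_t(u^*)$. If $u=u^*$, it says that $F_t'(u^*)e=0$.

In part (a), the pairs can be chosen to converge to the given merging point, so $t=0$ and $\theta=\theta^*$. Since $F_0$ is linear in $w$, equation (6) reads $F_0'(u^*)e=0$ in either case. This contradicts (S).

In part (b), the limits $(\theta,\eta_0+tw)$ and $(\theta^*,\eta_0+tw^*)$ lie in $\Xi$. Both are merging points if $t=0$, and the second is not if $t>0$. Thus (6) contradicts the condition shown in the table.

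| | $u\ne u^*$ | $u=u^*$ |
|---|---|---|
| $t>0$ | (I1) | (I2) |
| $t=0$ | (I3) | (S) |

This proves (3). Taking $G=\widehat G_n$ and applying Proposition 2 with Jensen's inequality gives (4). ∎

### A.2 Proof of Theorem 2

We have $D(G',G_*)\le\kappa n^{-1/2}$. The uniform bound after (5), with the lower bound on the class probabilities, gives $\mathbb E_X\,d_H^2(p_{G'},p_{G_*})\le C\kappa^2/n$. The squared Hellinger distance between the two laws of the sample is therefore at most $C\kappa^2$. For small $\kappa$, their total variation distance is at most $1/2$.

Integrate the inequality $|\bar\zeta_n-\zeta(G')|+|\bar\zeta_n-\zeta(G_*)|\ge\kappa\varepsilon_n$ against the minimum of the two sample densities. This shows that the two risks sum to at least $\kappa\varepsilon_n/2$. ∎

### A.3 Proof of Theorem 3

With $e=(G-G_*)/\|G-G_*\|$, replace (5) by
$$\frac{p_G-p_{G_*}}{\|G-G_*\|}=\int_0^1p'_{G_*+s(G-G_*)}\,e\,ds,$$
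where $p'$ is the derivative in the parameter. The right side is uniformly bounded. If it tended to zero along a sequence, a subsequential limit would contradict (I1) when $G\ne G_*$, and (I2) when $G=G_*$. Proposition 2 then gives the rate, and the argument of Appendix A.2 gives the lower bound. ∎

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Proposition 2

Put $H(G)^2=\mathbb E_X\,d_H^2(p_G,p_{G_*})$ and $\Lambda(G)=\prod_ip_G(Y_i|X_i)/p_{G_*}(Y_i|X_i)$. For fixed $G$,
$$\mathbb E\,\Lambda(G)^{1/2}=(1-H(G)^2)^n\le e^{-nH(G)^2}.$$
Take a $1/n$-net $\mathcal N\subset\Xi$ with $\log|\mathcal N|\lesssim\log n$, and let $\widetilde G$ be its first point nearest to $\widehat G_n$. The function $\log p_G(s|x)$ is $L$-Lipschitz in $G$, with $L$ independent of $(x,s)$. Hence $\Lambda(\widetilde G)\ge e^{-L}\Lambda(\widehat G_n)\ge e^{-L}$, and
$$\mathbb E\,e^{nH(\widetilde G)^2}\le e^{L/2}\sum_{G\in\mathcal N}e^{nH(G)^2}\,\mathbb E\,\Lambda(G)^{1/2}\le e^{L/2}|\mathcal N|.$$
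Jensen's inequality gives $\mathbb E\,H(\widetilde G)^2\lesssim\log n/n$. Finally, $H(\widehat G_n)\le H(\widetilde G)+C/n$ by the triangle inequality. ∎

### B.2 Proof of Proposition 1

**Step 1: a common form.** Write $\pi=\pi_\theta$ and $\pi^*=\pi_{\theta^*}$, and let $((b,c),v)$ denote a direction of differentiation. Each condition concerns an identity $A=\gamma B$ with a scalar function $\gamma$.

| | $A$ | $\gamma$ | $B$ |
|---|---|---|---|
| (I1) | $f_\eta-f_{\eta^*}$ | $\pi^*/\pi-1$ | $f_{\eta^*}-f_0$ |
| (I2) | $J_{\eta^*}v$ | $-(1-\pi^*)(b^\top x+c)$ | $f_{\eta^*}-f_0$ |
| (I3) | $J_0v$, with $v=w-w^*$ | $\pi^*/\pi-1$ | $J_0w^*$ |
| (S) | $J_0v$ | $-(1-\pi^*)(b^\top x+c)$ | $J_0w^*$ |

We must show that $\gamma\equiv0$, which means $\theta=\theta^*$ or $(b,c)=0$. We must also show that $\eta=\eta^*$ in the first row and $v=0$ in the others.

All these functions are real analytic and $X$ has a density, so the identity holds on all of $\mathbb R^d$. Consider $\beta$, $\beta^*$, $b$, the columns of the matrices involved, and their pairwise sums and differences. Restrict $x$ to a line through the origin that is orthogonal to no nonzero vector in this finite list. A counterexample then restricts to a counterexample, so we may assume $d=1$. Orient the line so that $\beta^*>0$.

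We claim that
$$\gamma\not\equiv0\quad\Longrightarrow\quad|\gamma(x)/\gamma(-x)|\to0\text{ or }\infty\quad\text{as }x\to+\infty. \tag{7}$$
There are three cases.

- If $\gamma=-(1-\pi^*)(bx+c)$, then $|\gamma|$ tends to $0$ at $+\infty$, and to $\infty$ or $|c|>0$ at $-\infty$.
- If $\gamma=\pi^*/\pi-1$ and $\beta>0$, then $\pi^*/\pi$ tends to $1$ at $+\infty$. At $-\infty$ it tends to $0$, $\infty$ or $e^{\tau^*-\tau}\neq1$.
- If $\gamma=\pi^*/\pi-1$ and $\beta<0$, then $\gamma$ tends to $\infty$ at $+\infty$ and to $-1$ at $-\infty$.

**Step 2: tanh and sigmoid adapters.** Subtracting $\phi(0)$ does not change the softmax, so we may take $\phi$ odd and bounded.

We first identify a single expert. The functions $\phi'(\lambda x)$ with $\lambda\ge0$ have distinct decay rates, so they are linearly independent. By (2), $J_\eta v=0$ therefore forces $v=0$ when $\eta$ is separated.

The functions $\phi(\lambda x)$ with $\lambda>0$ are then independent as well. If $f_\eta=f_{\eta'}$ with both parameters separated, comparing logit differences gives $\{\eta_i,-\eta_j\}=\{\eta_i',-\eta_j'\}$ for all $i\ne j$. If some $\eta_i'\ne\eta_i$, then $\eta_i'=-\eta_j$ for every $j\neq i$. This is impossible for $K\ge3$, and for $K=2$ it gives the excluded pair. Hence $\eta=\eta'$.

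It follows that $B\not\equiv0$ in case (a), and that in cases (a) and (b) it suffices to prove $\gamma\equiv0$.

Let $P$ be the projection of $\mathbb R^K$ orthogonal to the constant vectors. On bounded logits, softmax is bi-Lipschitz modulo constants, with inverse $f\mapsto P\log f$. Thus, uniformly in $x\in\mathbb R$,
$$\|f_\eta(x)-f_{\eta'}(x)\|\asymp\big\|P\big(\phi(\eta_ix)-\phi(\eta_i'x)\big)_i\big\|,\qquad\|J_\eta v(x)\|\asymp\big\|P\big(v_ix\,\phi'(\eta_ix)\big)_i\big\|.$$
Both right sides are even in $x$. In case (a), therefore, $\|A(x)\|\asymp\|A(-x)\|$ and $\|B(x)\|\asymp\|B(-x)\|$. Off the isolated zeros of $B$, this gives $|\gamma(x)|\asymp|\gamma(-x)|$. By (7), $\gamma\equiv0$.

In case (b), the smallest entry of $f_0$ tends to zero at both ends of the line, while the entries of $f_{\eta^*}$ are bounded below. So $\|B(x)\|\asymp1$ for large $|x|$, and the same argument applies.

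**Step 3: the linear adapter.** In case (c), suppose that $\gamma\not\equiv0$. Then $f_0=f_{\eta^*}-A/\gamma$ extends meromorphically to $\mathbb C$. But the ratio of its first two entries is $\exp(\tanh(\eta_{01}x)-\tanh(\eta_{02}x))$. The exponent has a pole because $|\eta_{01}|\ne|\eta_{02}|$, so this ratio has an essential singularity, a contradiction.

Hence $\gamma\equiv0$ and $A=0$. Then $\eta_i-\eta_i^*$, or $v_i$, does not depend on $i$, and it vanishes at $i=K$.

**Step 4: GELU.** Here $\phi(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function. We have $\phi'(z)\sim z\Phi'(z)$ at $-\infty$, $\phi'(0)=1/2$, and $\phi'\to1$ at $+\infty$. So if $|\lambda|>|\mu|$, the ratio $\phi'(\lambda x)/\phi'(\mu x)$ decays faster than every exponential as $\lambda x\to-\infty$. A nonzero quotient of real linear combinations of the functions $x^je^{\nu x}$, with $\nu$ real, cannot do this. For such quotients $r_i$ and separated $\eta$, it follows that
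$$r_i\,\phi'(\eta_ix)\text{ does not depend on }i\quad\Longrightarrow\quad r_1=\dots=r_K=0. \tag{8}$$

For (I3) and (S), equations (2) and (8) give $v_i=\gamma w_i^*$ for all $i$. Since $w^*\ne0$, the function $\gamma$ is constant. By (7) it is zero, and so $v=0$.

For (I1) and (I2) we use Borel's theorem ([12]; see [13, Chapter 1]):

> Let $a_1,\dots,a_m$ be entire functions of finite order. Let $g_1,\dots,g_m$ be entire functions such that $g_j-g_l$ is not a polynomial for $j\ne l$. If $\sum_ja_je^{g_j}=0$, then every $a_j$ is zero.

Write $\phi(z)=z/2+\psi(z)$, where $\psi$ is even and $\psi''(z)=(2-z^2)\Phi'(z)$. A nontrivial combination of the functions $\psi(\lambda x)$ with $\lambda>0$ is not a polynomial, because its second derivative is nonzero and tends to zero on the real line.

Let $\mathbb F$ be the field of quotients of entire functions of finite order. It contains the gates, $\gamma$, and the functions $k_j$ of (2). By Borel's theorem, the functions $U_\lambda=e^{\psi(\lambda x)}$ with $\lambda>0$ are algebraically independent over $\mathbb F$, so we treat them as indeterminates. With $U_0=1$,
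$$f_{\eta,s}=Z_{\eta_s}/N_\eta,\qquad Z_\lambda=e^{\lambda x/2}U_{|\lambda|},\qquad N_\eta=\sum_sZ_{\eta_s}.$$
For separated $\eta$, the polynomial $N_\eta$ has degree one and $K\ge2$ distinct monomials. It is therefore irreducible and divides no $Z_\lambda$.

*Claim.* If two or three vectors $f_{\eta^{(j)}}$ with separated parameters satisfy $\sum_jc_jf_{\eta^{(j)}}=0$, with all $c_j\in\mathbb F$ nonzero, then the parameters coincide.

Each denominator must be proportional to another one, since otherwise its pole could not cancel. With at most three terms, all the denominators are thus proportional. If $N_\eta=\kappa N_{\eta'}$, each $U_\lambda$ that occurs gives $\kappa\in\{1,e^{\lambda x},e^{-\lambda x}\}$, and two different values of $\lambda$ force $\kappa=1$. So the parameters are permutations of one another, and $\sum_jc_jZ_{\eta_s^{(j)}}=0$ for each $s$. The $K$ monomials are linearly independent, so each of these indices equals another, and hence all agree. This proves the claim.

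The identity in (I1) is $\pi f_\eta-\pi^*f_{\eta^*}+(\pi^*-\pi)f_0=0$. Since $\eta^*\ne\eta_0$, the claim gives first $\pi=\pi^*$ and then $\eta=\eta^*$.

In (I2), the product $\gamma B$ has at most a simple pole along $N_{\eta^*}$. By (2), $A$ has a double pole there unless $N_{\eta^*}$ divides $\sum_jk_jZ_{\eta_j^*}$. So all the $k_j$ are equal, and (8) gives $v=0$. The claim shows that $B\ne0$, and hence $\gamma\equiv0$. ∎

### B.3 Proof of Proposition 3

Let $(\theta,\eta_0)$ and $(\theta^*,\eta_0)$ lie in $\Omega$. Apply the assumed inequality with $\eta=\eta_0+tw$ and $\eta^*=\eta_0+tw^*$, divide by $t$, and let $t\downarrow0$. This gives
$$\|F_0(\theta,w)-F_0(\theta^*,w^*)\|_1\ge c_0e^{\tau^*}\|w^*\|\,\|\beta-\beta^*\|. \tag{9}$$

*(a)* Suppose that $(0,\bar\tau,\eta_0)\in\Omega$. Fix $\tau\ne\tau^*$ near $\bar\tau$, and nonzero $b\in\mathbb R^d$ and $\omega\in\mathbb R^{q\times K}$. Put
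$$\beta=\frac{\varepsilon b}{1-\sigma(\tau)},\qquad w=\frac{\omega}{\sigma(\tau)},$$
and define $\beta^*,w^*$ in the same way from $\tau^*$. Both values of $F_0$ equal $(1+\varepsilon b^\top x+O(\varepsilon^2))J_0\omega$. The left side of (9) is thus $O(\varepsilon^2)$, while the right side is a positive multiple of $\varepsilon$. This is a contradiction as $\varepsilon\downarrow0$.

*(b)* Condition (I1) holds because $D_1(G,G_*)>0$ whenever $\eta^*\neq\eta_0$ and $G\ne G_*$.

For (I2), suppose that the derivative at a non-merging point $G_*$ vanishes in the direction $(b,c,v)$. Along $G=G_*+\varepsilon(b,c,v)$ we have $\|p_G-p_{G_*}\|_1=o(\varepsilon)$, while $D_1$ is at least a positive multiple of $\varepsilon(\|b\|+|c|)$. Hence $(b,c)=0$ and $J_{\eta^*}v=0$. Lemma 1 gives $v=0$.

For (I3), inequality (9) gives $\beta=\beta^*$. The identity $F_0(\theta,w)=F_0(\theta^*,w^*)$ then becomes
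$$(e^{\beta^\top x}+e^{-\tau^*})J_0w=(e^{\beta^\top x}+e^{-\tau})J_0w^*.$$
Lemma 1 gives $w=w^*$ and $\tau=\tau^*$. ∎
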